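\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{\bfseries Fractional-Order Hegselmann-Krause Dynamics: Freezing of the Neighbor Graph and Power-Law Convergence in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Su, Ren and Yu introduced a Hegselmann-Krause model in which each agent remembers its past opinions through a fractional-order difference. They stated a convergence theorem, without a rate, for scalar opinions and a common order $\alpha\in(0,1)$. We allow opinions in any Euclidean space and a separate order for each agent, keeping a common confidence threshold. We prove that the neighbor graph freezes in finite time and that every opinion converges with error $o(1/k)$ at time $k$. For a common order the error is $O(k^{-\min\{1+\alpha,\gamma\}})$, where $\gamma\in(1,2-\alpha)$ solves $\Gamma(1-\gamma)\Gamma(1-\alpha)=\Gamma(1-\gamma-\alpha)$. With at least three agents, this rate is attained on an open set of initial states. In a large enough group, one agent with a slightly larger order can bring the exponent arbitrarily close to $1$. The limit is an equilibrium for almost every initial state but, contrary to the earlier statement, not for all.
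\end{abstract}

\textbf{Keywords}: Memory, Fractional-Order, Hegselmann-Krause Model, Convergence Rate

\section{Introduction}

Opinion dynamics asks how the views held in a group change when its members influence one another. In bounded confidence models an agent listens only to agents whose opinions are close to its own; see \cite{survey} for a survey. The standard example is the Hegselmann-Krause (HK) model \cite{HK}. With a common confidence threshold it stops after a number of steps polynomial in the number of agents, in every dimension \cite{BBCN,Martinsson}. With individual thresholds it need not converge \cite{ET}.

Less is known when agents have memory. Fractional-order versions of the HK model were considered in \cite{MW}. Pignotti and Wang \cite{PW} recently proved exponential consensus for continuous-time models with infinite memory. They assume all-to-all coupling and exponentially decaying kernels, which excludes both bounded confidence and fractional memory.

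The closest work is that of Jiang, Su, Ren and Yu \cite{JSRY}. In their model an agent replaces its own opinion in the HK average by a normalized Gr\"unwald-Letnikov average of its history. Their main theorem \cite[Theorem 3.3]{JSRY} states that, for scalar opinions and a common order $\alpha$, the opinions converge and the limit is an equilibrium. It gives no rate, and higher dimensions are left for future work. Its proof invokes an order-preserving property which turns out to be false (Example \ref{ex:order}), so we use none of the results of \cite{JSRY}.

We study this model for $n$ agents with opinions in $\R^d$, a common threshold and individual orders $\alpha_i\in(0,1)$. We prove the following.
\begin{itemize}
\item The neighbor graph changes $O(n^5+n^{3/\alpha_{\min}})$ times, where $\alpha_{\min}=\min_i\alpha_i$ and the constant depends only on $\alpha_{\min}$ (freezing).
\item Every opinion converges with error $o(1/k)$, and for almost every initial state the limit is an equilibrium (asymptotic convergence).
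\item For a common order $\alpha$ the error is $O(k^{-\min\{1+\alpha,\gamma(\alpha)\}})$, with $\gamma(\alpha)$ given by \eqref{eq:gamma}. For $n\ge3$ this rate is attained on an open set (sharpness).
\end{itemize}
The constants in the rates depend on the trajectory. The results reveal three effects of memory.
\begin{itemize}
\item For a common order there is a transition at $\alpha_c\approx0.395$. Below it, the slowest mode is the disagreement inside a cluster. Above it, the slowest mode is the drift of the whole cluster.
\item If $0<\delta<\gamma(\alpha)-1$ and $n\ge48/\delta$, one agent of order $\alpha+\delta$ among agents of order $\alpha$ can slow the drift to $k^{-1-\delta}$.
\item Two clusters can approach each other until their distance is exactly the threshold, without ever reconnecting. The equilibrium assertion of \cite{JSRY} therefore has exceptions.
\end{itemize}

Several tools come from earlier work. Our Lyapunov function is the truncated quadratic energy of \cite{RMF,BBCN,Martinsson} plus a history term of the kind introduced by Dafermos \cite{Dafermos}; see \cite{FKW,PW} for related history energies. The memory term is a discrete form of the censored fractional derivative of Du, Toniazzi and Xu \cite{DTX}. They proved that its relaxation equation decays like $t^{-1-\alpha}$, and Lemma \ref{lem:dev} is a discrete counterpart, proved by the usual splitting for subexponential kernels (cf.\ \cite{AGR}). Equation \eqref{eq:gamma} also arises by formally extending their formula for positive powers to the nonintegrable power $t^{-\gamma}$. Our use of log-convexity goes back to Kaluza \cite{Kaluza}, and the second step of Lemma \ref{lem:mean} adapts the oscillation argument for nonlocal equations \cite{Silvestre}.

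Section 2 describes the model and defines $\gamma(\alpha)$. Section 3 contains the theorems and their proofs. Section 4 gives two exact examples, and Section 5 concludes.

\section{Model}

\subsection{Hegselmann-Krause model}
Agent $i\in\mathcal V=\{1,\dots,n\}$ has opinion $x_i(k)\in\R^d$ at time $k\ge0$. All norms are Euclidean. Given $\epsilon>0$, let
\[
I_i(k)=\{j\in\mathcal V:\|x_i(k)-x_j(k)\|\le\epsilon\}.
\]
The \emph{neighbor graph} $G(k)$ joins distinct $i,j$ when $j\in I_i(k)$, and $L(k)$ is its Laplacian. In the classical model, $x_i(k+1)$ is the mean of $x_j(k)$ over $j\in I_i(k)$.

We write $f\asymp g$ when $f/g$ lies between two positive constants. Unless stated otherwise, constants may depend on the parameters and the trajectory, but not on time.

\subsection{Fractional-order difference operator}
Let $\alpha\in(0,1)$, and let $a_r^{(\alpha)}=(-1)^r\binom{\alpha}{r}$ be the Gr\"unwald-Letnikov coefficients. For $r\ge0$ put
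\[
b_r=\prod_{l=1}^r\Big(1-\frac\alpha l\Big),\qquad
w_r=|a_{r+1}^{(\alpha)}|=\frac{\alpha b_r}{r+1}=b_r-b_{r+1}.
\]
Then
\begin{equation}\label{eq:w1}
S_k:=\sum_{r=1}^kw_r=1-\alpha-b_{k+1},\qquad
\rho_r:=\frac{w_{r+1}}{w_r}=1-\frac{1+\alpha}{r+2}.
\end{equation}
The inequality $1-s\le e^{-s}$ and Stirling's formula give
\begin{equation}\label{eq:w2}
w_r\le(r+1)^{-1-\alpha},\qquad
w_r=c_\alpha r^{-1-\alpha}\big(1+O(1/r)\big),\qquad c_\alpha=\frac{\alpha}{\Gamma(1-\alpha)}.
\end{equation}
We write $w_r^{(\alpha)}$ when the order must be shown. For a sequence $y$, define
\[
\partial^\alpha y(k)=\sum_{r=1}^kw_r\big(y(k)-y(k-r)\big).
\]

The rate of convergence is governed by the function
\[
\Phi_\alpha(\beta)=c_\alpha\Big[\int_0^1p(\xi)(\xi^{-\beta}-1)\,d\xi-\frac2{1-\alpha}\Big],\qquad 2<\beta<3,
\]
where
\[
p(\xi)=(1+\alpha)\int_0^\xi s(1-s)^{-2-\alpha}ds\asymp\xi^2(1-\xi)^{-1-\alpha}.
\]

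\begin{prop}\label{prop:gamma}
The function $\Phi_\alpha$ is strictly increasing and has a unique zero $1+\gamma(\alpha)$. The number $\gamma=\gamma(\alpha)$ is the unique solution in $(1,2-\alpha)$ of
\begin{equation}\label{eq:gamma}
\Gamma(1-\gamma)\Gamma(1-\alpha)=\Gamma(1-\gamma-\alpha).
\end{equation}
Moreover, $\gamma>1+\alpha$ for $\alpha<\alpha_c$ and $\gamma<1+\alpha$ for $\alpha>\alpha_c$, where $\alpha_c$ is the unique solution in $(0,1/2)$ of $2\Gamma(1-\alpha)^2=\Gamma(1-2\alpha)$.
\end{prop}

\begin{proof}
Monotonicity is clear from the definition. Let $\nu=\beta-1\in(1,2)$. By Fubini's theorem, the integral in $\Phi_\alpha(\beta)$ equals $(1+\alpha)J(-1-\alpha)$, where
\[
J(z)=\int_0^1(1-s)^{z-1}\Big[\frac{s^{1-\nu}-s}{\nu}-s(1-s)\Big]ds.
\]
The bracket is $O((1-s)^2)$ at $s=1$, so $J$ is holomorphic for $\operatorname{Re}z>-2$. For $\operatorname{Re}z>0$, and hence at $z=-1-\alpha$ by continuation,
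\[
J(z)=\frac1\nu\Big[\frac{\Gamma(2-\nu)\Gamma(z)}{\Gamma(2-\nu+z)}-\frac1{z(z+1)}\Big]-\frac1{(z+1)(z+2)}.
\]
Substitution gives
\[
\Phi_\alpha(1+\nu)=\frac{\nu-1}{\nu}\Big[\frac1{\Gamma(1-\alpha)}-\frac{\Gamma(1-\nu)}{\Gamma(1-\nu-\alpha)}\Big].
\]
This tends to $1/\Gamma(-\alpha)<0$ as $\nu\downarrow1$ and is positive at $\nu=2-\alpha$, which proves the first two assertions.

If $\alpha\ge1/2$, then $\gamma<2-\alpha\le1+\alpha$. If $\alpha<1/2$, then $\Phi_\alpha(2+\alpha)$ has the sign of $1-2\Gamma(1-\alpha)^2/\Gamma(1-2\alpha)$. The quotient decreases strictly from $2$ to $0$ on $(0,1/2)$, because $\Gamma'/\Gamma$ is increasing on $(0,\infty)$.
\end{proof}

Numerically, $\alpha_c\approx0.395$ and $\gamma(1/2)\approx1.344$.

\subsection{Memory-based bounded confidence model}
Given orders $\alpha_1,\dots,\alpha_n\in(0,1)$, we consider
\begin{equation}\label{eq:model}
x_i(k+1)=\frac1{|I_i(k)|}\Big(\sum_{j\in I_i(k)}x_j(k)-\partial^{\alpha_i}x_i(k)\Big),\qquad k\ge0.
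\end{equation}
For $d=1$ and equal orders this is exactly the model (2.8) of \cite{JSRY}. The right side is a convex combination of present and past opinions, so all opinions stay in the convex hull of the initial ones.

A configuration is an \emph{equilibrium} if the constant trajectory at it solves \eqref{eq:model}. This holds whenever any two opinions are equal or more than $\epsilon$ apart.

\section{Dynamical properties of the model}

We first show that the neighbor graph freezes. The dynamics then become linear, although not of convolution type, and we analyze them by comparison arguments.

\subsection{Freezing of the Neighbor Graph}

\begin{thm}[Freezing]\label{thm:freeze}
For every trajectory of \eqref{eq:model}, the number of times $k$ with $G(k+1)\ne G(k)$ is at most $C(n^5+n^{3/\alpha_{\min}})$, where $C$ depends only on $\alpha_{\min}$. From some time $T\ge1$ on, $G(k)$ is a fixed disjoint union of complete graphs.
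\end{thm}

The proof rests on an energy inequality. Put $v(k)=x(k+1)-x(k)$ and $g_i(k)=\partial^{\alpha_i}x_i(k)$, and define
\begin{gather*}
U(k)=\sum_{i<j}\min\{\|x_i(k)-x_j(k)\|^2,\epsilon^2\},\\
H(k)=\sum_i\sum_{r=1}^kw_r^{(\alpha_i)}\|x_i(k)-x_i(k-r)\|^2,\qquad
F(k)=\sum_i\sum_{r=1}^k\frac{w_r^{(\alpha_i)}}r\|x_i(k)-x_i(k-r)\|^2 .
\end{gather*}

\begin{lem}\label{lem:energy}
For all $k\ge0$,
\[
U(k+1)+H(k+1)+\|v(k)\|^2+F(k+1)\le U(k)+H(k).
\]
\end{lem}

\begin{proof}
We omit the argument $k$. Equation \eqref{eq:model} reads
\begin{equation}\label{eq:force}
|I_i|v_i+(Lx)_i+g_i=0.
\end{equation}
In $U(k+1)$, bound the terms belonging to edges of $G(k)$ by the squared distance and the others by $\epsilon^2$. This gives
\begin{align*}
U(k+1)-U(k)&\le2\langle v,Lx\rangle+\sum_{\{i,j\}\in G(k)}\|v_i-v_j\|^2\\
&\le2\langle v,Lx\rangle+2\sum_i(|I_i|-1)\|v_i\|^2=-2\|v\|^2-2\langle v,g\rangle .
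\end{align*}
By \eqref{eq:w1}, $w_{r-1}\ge(1+1/r)w_r$ and $\sum_{r\ge0}w_r=1$ for every order. Hence
\[
H(k+1)+F(k+1)\le\sum_i\sum_{r=0}^kw_r^{(\alpha_i)}\|v_i+x_i(k)-x_i(k-r)\|^2\le H(k)+2\langle v,g\rangle+\|v\|^2 .
\]
Add the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
Write $\alpha=\alpha_{\min}$. Since $H(0)=F(0)=0$, Lemma \ref{lem:energy} shows that $\sup_kH(k)$, $\sum_k\|v(k)\|^2$ and $\sum_kF(k)$ are all at most $n^2\epsilon^2/2$. Split the sum defining $g_i(k)$ at an integer $R\ge1$ and apply the Cauchy-Schwarz inequality to each part. By \eqref{eq:w2},
\begin{equation}\label{eq:gbound}
\|g(k)\|^2\le\frac{2R^{1-\alpha}}{1-\alpha}F(k)+\frac{2R^{-\alpha}}{\alpha}H(k).
\end{equation}
Take $R=\lceil(16n^3/\alpha)^{1/\alpha}\rceil$, so that the last term is at most $\epsilon^2/(16n)$.

Call $k$ \emph{active} if $G(k)$ has an edge $\{i,j\}$ of length greater than $\epsilon/2$. For such an edge, let $e$ be the unit vector in the direction of $x_i-x_j$, and let $Q=\{l:\langle e,x_l\rangle\ge\langle e,x_i\rangle\}$. Edges inside $Q$ cancel, so
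\[
\sum_{l\in Q}\langle e,(Lx)_l\rangle=\sum_{l\in Q}\ \sum_{l'\in I_l\setminus Q}\langle e,x_l-x_{l'}\rangle>\frac\epsilon2 .
\]
Thus $\|Lx\|^2>\epsilon^2/(4n)$. By \eqref{eq:force} and \eqref{eq:gbound}, every active $k$ satisfies
\[
\frac{\epsilon^2}{8n}\le2n^2\|v(k)\|^2+\frac{4R^{1-\alpha}}{1-\alpha}F(k).
\]
Summing over $k$, the number of active times is $O(n^5+n^3R^{1-\alpha})=O(n^5+n^{3/\alpha})$.

If $G(k+1)\ne G(k)$ and neither $k$ nor $k+1$ is active, some distance changes by more than $\epsilon/2$. Then $\|v(k)\|^2>\epsilon^2/8$, which happens at most $4n^2$ times. Finally, at an inactive time the neighbor relation is transitive, so $G(k)$ is a disjoint union of complete graphs.
\end{proof}

\subsection{Asymptotic Convergence}

We call the components of the final graph \emph{clusters}. On a cluster $\cC$ with $m$ agents,
\begin{equation}\label{eq:clique}
m\,x_i(k+1)=\sum_{j\in\cC}x_j(k)-\partial^{\alpha_i}x_i(k),\qquad i\in\cC,\ k\ge T.
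\end{equation}
For $i\in\cC$, let $\bar x_i(k)$ be the mean opinion of those agents of $\cC$ whose order equals $\alpha_i$.

\begin{thm}[Asymptotic Convergence]\label{thm:conv}
For all $n$, $d$, $\epsilon$ and $\alpha_1,\dots,\alpha_n\in(0,1)$, every trajectory of \eqref{eq:model} converges to a limit $x^*$, and $\|x(k)-x^*\|=o(1/k)$. More precisely, let $\cC$ be a cluster, $\alpha$ its smallest order and $\gamma=\gamma(\alpha)$. The agents of $\cC$ have a common limit $x^*_\cC$, and there are $A,B_i\in\R^d$ such that the following hold for $i\in\cC$.
\begin{itemize}
\item[(a)] $x_i(k)-\bar x_i(k)=(B_i+o(1))k^{-1-\alpha_i}$.
\item[(b)] If all orders in $\cC$ are equal, then $\bar x_i(k)-x_\cC^*=(A+o(1))k^{-\gamma}$.
\item[(c)] Otherwise, let $\alpha+\delta$ be the second smallest of the distinct orders in $\cC$. Then
\[
\bar x_i(k)-x_\cC^*=\begin{cases}
(A+o(1))k^{-1-\delta}&\text{if }1+\delta<\gamma,\\
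O(k^{-\gamma+\eta})\text{ for every }\eta>0&\text{if }1+\delta=\gamma,\\
O(k^{-\gamma})&\text{if }1+\delta>\gamma.
\end{cases}
\]
\end{itemize}
Limits of different clusters are at least $\epsilon$ apart. For Lebesgue-almost every $x(0)$ they are more than $\epsilon$ apart, so that $x^*$ is an equilibrium.
\end{thm}

We need four lemmas on real sequences. The first is used to turn \eqref{eq:clique} into a recursion for the increments with nonnegative coefficients. For $1\le t<k$ and a sequence $f$ on $\{1,2,\dots\}$, put
\[
P(k,t)=\frac{1+\alpha}{k+2}\sum_{s=1}^t\frac{s\,w_{k-s}}{k+2-s},\qquad
\cM_\alpha f(k)=\sum_{t=1}^{k-1}P(k,t)f(t)-S_{k+1}f(k).
\]

\begin{lem}\label{lem:kernel}
If $u(k)=y(k+1)-y(k)$, then
\begin{equation}\label{eq:id}
\partial^\alpha y(k+1)=\rho_k\,\partial^\alpha y(k)-\cM_\alpha u(k),\qquad k\ge1.
\end{equation}
Moreover, for $1\le t<k$ and each fixed $\beta\in(2,3)$,
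\begin{gather}
P(k,t)\asymp k^{-2}t^2(k-t)^{-1-\alpha},\label{eq:P}\\
\cM_\alpha[t^{-\beta}](k)=k^{-\beta-\alpha}\big(\Phi_\alpha(\beta)+O(k^{\beta-3}+k^{\alpha-1})\big).\label{eq:power}
\end{gather}
\end{lem}

\begin{proof}
We have
\[
\partial^\alpha y(k+1)=S_{k+1}u(k)+\sum_{s=0}^{k-1}\rho_{k-s}w_{k-s}\big(y(k)-y(s)\big).
\]
Subtract $\rho_k\partial^\alpha y(k)$, and use $\rho_k-\rho_{k-s}=\frac{(1+\alpha)s}{(k+2)(k+2-s)}$ and $y(k)-y(s)=\sum_{t=s}^{k-1}u(t)$. This gives \eqref{eq:id}.

The function $\varphi(s)=s(k-s)^{-2-\alpha}$ is increasing, so $0\le\sum_{s=1}^t\varphi(s)-\int_0^t\varphi\le\varphi(t)$. Also $(1+\alpha)\int_0^t\varphi=k^{-\alpha}p(t/k)$ and $\varphi(t)/\int_0^t\varphi\asymp k/(t(k-t))$. With \eqref{eq:w2}, this proves \eqref{eq:P} and
\begin{equation}\label{eq:Pfine}
P(k,t)=c_\alpha k^{-1-\alpha}p(t/k)\Big(1+O\Big(\frac{k}{t(k-t)}\Big)\Big).
\end{equation}
The function $h(\xi)=p(\xi)(\xi^{-\beta}-1)$ satisfies
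\[
\frac{h(\xi)}{\xi(1-\xi)}+|h'(\xi)|=O\big(\xi^{1-\beta}(1-\xi)^{-1-\alpha}\big).
\]
Compare $k^{-1}\sum_{t=1}^{k-1}h(t/k)$ with the integral of $h$ over $[\frac1{2k},1-\frac1{2k}]$. The difference, and the contribution of the error term in \eqref{eq:Pfine}, are both
\[
O\Big(k^{-2}\sum_{t=1}^{k-1}(t/k)^{1-\beta}(1-t/k)^{-1-\alpha}\Big)=O(k^{\beta-3}+k^{\alpha-1}).
\]
The integral of $h$ over the two end intervals obeys the same bound. Hence
\[
\sum_{t=1}^{k-1}P(k,t)(t^{-\beta}-k^{-\beta})=c_\alpha k^{-\beta-\alpha}\Big(\int_0^1h+O(k^{\beta-3}+k^{\alpha-1})\Big).
\]
Applying \eqref{eq:id} to $y(k)=k$ gives
\[
\cM_\alpha[1](k)=-(k+1)w_{k+1}-\frac{1+\alpha}{k+2}\sum_{r=1}^krw_r=-\frac{2c_\alpha}{1-\alpha}k^{-\alpha}+O(1/k).
\]
The last two formulas yield \eqref{eq:power}.
\end{proof}

The next lemma describes the mean of a cluster with a common order.

\begin{lem}\label{lem:mean}
Let $m,T\ge1$, and suppose $u(k)=y(k+1)-y(k)$ satisfies $m\,u(k)=-\partial^\alpha y(k)$ for $k\ge T$. Then $k^{1+\gamma(\alpha)}u(k)$ has a finite limit. If $T=1$ and $u(1)>0$, then $u(k)>0$ for all $k\ge1$ and the limit is positive.
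\end{lem}

\begin{proof}
\emph{Step 1: the order of magnitude.}
Put $P(k,k)=m\rho_k-S_{k+1}$. Since $b_{k+2}\ge(1-\alpha)/(k+2)$, \eqref{eq:w1} gives
\[
m\ge P(k,k)\ge\alpha-\frac{2\alpha}{k+2}\ge\frac\alpha3,\qquad k\ge1.
\]
Define
\[
\cL f(k)=mf(k+1)-m\rho_kf(k)-\cM_\alpha f(k)=mf(k+1)-\sum_{t=1}^kP(k,t)f(t).
\]
By \eqref{eq:id}, $\cL u(k)=0$ for $k\ge T$. As $P>0$, induction gives a comparison principle: if $f\ge0$ on $[1,K]$ and $\cL f(k)\ge0$ for $k\ge K$, then $f\ge0$ everywhere.

Let $\beta=1+\gamma(\alpha)$ and $0<\eta<\min\{\alpha,1-\alpha,3-\alpha-\beta\}$. Since $\Phi_\alpha(\beta)=0<\Phi_\alpha(\beta+\eta)$, \eqref{eq:power} shows that for every real $M$,
\begin{equation}\label{eq:super}
\cL[Mt^{-\beta}-t^{-\beta-\eta}](k)>0\quad\text{for all large }k.
\end{equation}
Comparing $\pm u$ with a large multiple of $2t^{-\beta}-t^{-\beta-\eta}$ gives $u(t)=O(t^{-\beta})$.

Let $\psi$ solve $\psi(1)=1$ and $\cL\psi(k)=0$ for all $k\ge1$. Then $\psi>0$ and $\psi$ obeys the same upper bound. By \eqref{eq:super} with $M=-1$, it dominates a small positive multiple of $t^{-\beta}+t^{-\beta-\eta}$. Thus $\psi(t)\asymp t^{-\beta}$. If $T=1$, then $u=u(1)\psi$, so it remains only to prove that the limit exists.

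\emph{Step 2: existence of the limit.}
Suppose $\phi(t)=t^\beta u(t)$ has upper limit $\bar\phi$ and lower limit $\bar\phi-2\omega$ with $\omega>0$. Replacing $u$ by $-u$ if necessary, there are infinitely many $N$ for which
\[
Q=\{t\in(N,2N]:\phi(t)\le\bar\phi-\omega\}
\]
has at least $N/2$ elements. Fix $\tau>0$ and let $f(t)=(\bar\phi+\tau)t^{-\beta}-t^{-\beta-\eta}-u(t)$. Choose $K$ such that $f(t)\ge0$, $\cL f(t)\ge0$ and $t^{-\eta}\le\tau$ for $t\ge K$. Choose $\Lambda\ge0$ with $f\ge-\Lambda\psi$ on $[1,K)$. For $N\ge K$ as above, $f\ge\omega t^{-\beta}\ge c_1\psi$ on $Q$, where $c_1>0$ is independent of $\tau$ and $N$.

For any sequence $h$,
\[
\cL[\psi h](k)=\sum_{t=1}^kP(k,t)\psi(t)\big(h(k+1)-h(t)\big),\qquad
P(k,t)\psi(t)\asymp\frac{t^{2-\beta}}{k^2(k+1-t)^{1+\alpha}}.
\]
Let $\chi(t)=\min\{1,\max\{0,t/N-2\}\}$ and $\sigma_k=N^{3-\beta}k^{-3-\alpha}$. For $k\ge2N$ we obtain
\[
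\cL[\psi\mathbf 1_Q](k)\le-c\,\sigma_k,\qquad
|\cL[\psi\mathbf 1_{[1,K)}](k)|\le C(K/N)^{3-\beta}\sigma_k,\qquad
|\cL[\psi\chi](k)|\le C\sigma_k,
\]
where $c,C>0$ depend only on $\alpha$ and $m$. The first two bounds follow by summing over $Q$ and over $[1,K)$. For the third, if $k\le6N$ use $|\chi(k+1)-\chi(t)|\le(k+1-t)/N$. If $k>6N$, only $t<3N$ contributes.

Set $c_2=cc_1/(2C)$ and $h=c_1\mathbf 1_Q+c_2\chi-\Lambda\mathbf 1_{[1,K)}$. For $N$ large enough, $\cL[\psi h](k)\le0$ for all $k\ge2N$, and $\psi h\le f$ on $[1,2N]$. By comparison, $f(t)\ge c_2\psi(t)$ for $t\ge3N$. Therefore
\[
\tau=\liminf_{t\to\infty}t^\beta f(t)\ge c_2\inf_tt^\beta\psi(t)>0.
\]
The lower bound does not depend on $\tau$, which is a contradiction.
\end{proof}

The third lemma describes the disagreement between agents of the same order.

\begin{lem}\label{lem:dev}
Let $m\ge2$ and $m\,z(k+1)=-\partial^\alpha z(k)$ for $k\ge T$. Then $Z=\sum_{s\ge0}z(s)$ converges absolutely, and $z(k)/w_k\to Z/m$.
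\end{lem}

\begin{proof}
The equation is $m\,z(k+1)=\sum_{s<k}w_{k-s}z(s)-S_kz(k)$. It gives
\[
m\sum_{k=T}^K|z(k+1)|\le2(1-\alpha)\sum_{s=0}^K|z(s)|,
\]
so $z$ is absolutely summable.

Put $\phi(k)=z(k)/w_k$, and choose $\vartheta\in(0,1)$ with $(1-\alpha)\vartheta^{-1-\alpha}<1$. For $s\le\vartheta k$ we have $w_{k-s}=O(w_{k+1})$, and for $s>\vartheta k$ we have $w_s\le(\vartheta^{-1-\alpha}+o(1))w_{k+1}$. Hence
\[
m|\phi(k+1)|\le C+2(1-\alpha)\big(\vartheta^{-1-\alpha}+o(1)\big)\max_{s\le k}|\phi(s)|,
\]
and $\phi$ is bounded. Now split the sum at $s=k/2$ and use dominated convergence in both parts:
\[
m\,\phi(k+1)=Z+\sum_{1\le r<k/2}w_r\big(\phi(k-r)-\phi(k)\big)+o(1).
\]
Thus $\ell=\limsup|\phi(k)-Z/m|$ satisfies $m\ell\le2(1-\alpha)\ell$, so $\ell=0$.
\end{proof}

For the last lemma, suppose that $m$ agents have distinct orders $\theta_1<\dots<\theta_q$, with $q\ge2$, $\theta_1=\alpha$ and $\theta_2=\alpha+\delta$. Let $\pi_j\ge1/m$ be the fraction with order $\theta_j$. For a vector $f=(f_1,\dots,f_q)$, write $\bar f=\sum_j\pi_jf_j$.

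\begin{lem}\label{lem:mixed}
Suppose $m\,y_j(k+1)=m\bar y(k)-\partial^{\theta_j}y_j(k)$ for all $j$ and all $k\ge T$. Put $u_j(k)=y_j(k+1)-y_j(k)$ and $\gamma=\gamma(\alpha)$.
\begin{itemize}
\item[(i)] $u_j(k)=O(k^{-\beta})$ for every $\beta<\min\{1+\gamma,2+\delta\}$.
\item[(ii)] If $1+\delta>\gamma$, then $u_j(k)=O(k^{-1-\gamma})$.
\item[(iii)] If $1+\delta<\gamma$, then for every $j$,
\[
\lim_{k\to\infty}k^{2+\delta}u_j(k)=-\frac{\pi_2\,\delta\,c_{\theta_2}}{\pi_1\Phi_\alpha(2+\delta)}\,\mu,\qquad \mu=\sum_{t\ge0}(t+1)u_2(t).
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $g_j=\partial^{\theta_j}y_j$, and define
\[
(\cA f)_j(k)=mf_j(k+1)-m\bar f(k)-\cM_{\theta_j}f_j(k).
\]
Averaging the equations, and differencing them with the help of \eqref{eq:id}, gives for $k\ge T$
\begin{equation}\label{eq:system}
\bar g(k)=-m\bar u(k),\qquad(\cA u)_j(k)=e_j(k):=\frac{1+\theta_j}{k+2}\,g_j(k).
\end{equation}
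Since $m\pi_j\ge1$, the expression $m\bar f(k)+\cM_{\theta_j}f_j(k)$ has nonnegative coefficients. So $\cA$ satisfies the same comparison principle as $\cL$, componentwise.

We first construct comparison functions. For $\beta\in(2,3-\alpha)$ with $\beta\ne1+\gamma$, and $\lambda\in\R^q$, put
\[
a=-\frac{\bar\lambda}{\pi_1\Phi_\alpha(\beta)},\qquad
\ell_j=\lambda_j+a\Phi_\alpha(\beta)\mathbf 1_{\{j=1\}},\qquad
f_j^{\beta,\lambda}(t)=at^{-\beta}+\frac{\ell_j}m\,t^{-\beta-\alpha}.
\]
Then $\bar\ell=0$, and \eqref{eq:power} gives
\begin{equation}\label{eq:test}
\cA f^{\beta,\lambda}(k)=(\lambda+o(1))k^{-\beta-\alpha}.
\end{equation}
By \eqref{eq:P}, changing finitely many values of $f$ changes $\cA f(k)$ by $O(k^{-3-\alpha})$, which does not affect \eqref{eq:test}. If $\beta<1+\gamma$ and $\lambda=(2,\dots,2)$, then $a>0$. After such a change we obtain a positive $f^\beta$ with $f_j^\beta(t)\asymp t^{-\beta}$ and $(\cA f^\beta)_j(k)\ge k^{-\beta-\alpha}$ for large $k$.

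(i) Let $2<\beta<\min\{1+\gamma,2+\delta\}$. Let $M_k$ be the largest of the numbers $|u_j(0)|$ and $|u_j(t)|/f_j^\beta(t)$, over all $j$ and $1\le t\le k$. We have
\begin{equation}\label{eq:gsum}
g_j(k)=\sum_{t=0}^{k-1}u_j(t)\sum_{s=0}^tw_{k-s}^{(\theta_j)},\qquad
\sum_{s=0}^tw^{(\theta_j)}_{k-s}=O\Big(\frac{t+1}{k(k-t)^{\theta_j}}\Big).
\end{equation}
The terms with $t\le k/2$ contribute $O(M_kk^{-1-\theta_j})$, and the others contribute $O(M_kk^{1-\beta-\theta_j})$. Use this for $j\ge2$, and use $\bar g=-m\bar u$ to bound $g_1$. For every $j$ and large $k$, we get
\[
|e_j(k)|\le CM_k(k^{-2-\alpha-\delta}+k^{-1-\beta})\le M_kk^{-\beta-\alpha}.
\]
Then \eqref{eq:system} gives $|u_j(k+1)|\le M_kf_j^\beta(k+1)$. So $M_k$ is bounded, which proves (i).

Dominated convergence in \eqref{eq:gsum} now gives $k^{1+\theta_2}g_2(k)\to c_{\theta_2}\mu$. Both $\bar u(k)$ and $g_j(k)$, $j\ge3$, are $o(k^{-1-\theta_2})$. Hence $k^{1+\theta_2}g_1(k)\to-\pi_2c_{\theta_2}\mu/\pi_1$, and for some $\lambda\in\R^q$,
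\begin{equation}\label{eq:forcing}
\cA u(k)=(\lambda+o(1))k^{-2-\delta-\alpha},\qquad\bar\lambda=\pi_2\,\delta\,c_{\theta_2}\mu .
\end{equation}

(ii) Take $\beta=1+\gamma+\eta$ with $0<\eta<\min\{\alpha,1-\alpha,\delta,2-\alpha-\gamma,1+\delta-\gamma\}$. Put $f_j(t)=t^{-1-\gamma}+f_j^{\beta,(2,\dots,2)}(t)$, changed at finitely many times so as to be positive. By \eqref{eq:power} and \eqref{eq:test}, $(\cA f)_j(k)\ge k^{-\beta-\alpha}$ for large $k$. By \eqref{eq:forcing} and comparison, $|u_j|$ is at most a multiple of $f_j$.

(iii) Take $\beta=2+\delta<\beta'<1+\gamma$ and $\lambda$ from \eqref{eq:forcing}. Then $\cA(u-f^{\beta,\lambda})(k)=o(k^{-\beta-\alpha})$. For every $\tau>0$, comparison gives an $M$ with $|u_j-f_j^{\beta,\lambda}|\le\tau f_j^\beta+Mf_j^{\beta'}$. Hence $k^\beta u_j(k)\to-\bar\lambda/(\pi_1\Phi_\alpha(\beta))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
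We treat each coordinate of \eqref{eq:clique} separately. The sequence $z=x_i-\bar x_i$ vanishes if $m=1$. Otherwise it satisfies Lemma \ref{lem:dev} with order $\alpha_i$, and (a) follows.

The means $\bar x_i$ satisfy Lemma \ref{lem:mean} in case (b) and Lemma \ref{lem:mixed} in case (c). Their increments are summable, so they converge. Since $\partial^\theta y(k)\to0$ for every convergent sequence $y$, \eqref{eq:clique} shows that all limits in $\cC$ coincide. Summing the increments from $k$ to $\infty$ gives (b) and (c). As $\gamma>1$, the error is $o(1/k)$ in every case.

Agents in different clusters are more than $\epsilon$ apart for $k\ge T$, so their limits are at least $\epsilon$ apart. There are countably many eventually constant sequences of graphs. Once such a sequence is prescribed, \eqref{eq:model} is linear. The initial states for which it converges form a subspace, on which the limit is the restriction of a linear map $\Pi$ of $(\R^d)^n$. Each set $\{x:\|(\Pi x)_i-(\Pi x)_j\|=\epsilon\}$ meets every ray from the origin at most once, so it has measure zero. A countable union of these sets contains all exceptional initial states.
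\end{proof}

\subsection{Consensus Criterion}

Under the hypothesis of \cite[Theorem 3.5]{JSRY}, we can identify both the consensus value and the exact rate.

\begin{thm}\label{thm:consensus}
Let $n\ge2$ and $\|x_i(0)-x_j(0)\|\le\epsilon$ for all $i,j$. Then all opinions have the same limit. If all orders equal $\alpha$, this limit is the initial mean $\bar x$, and
\[
x_i(k)-\bar x=\zeta(k)\big(x_i(0)-\bar x\big),\qquad\lim_{k\to\infty}k^{1+\alpha}\zeta(k)\in(0,\infty),
\]
where $\zeta$ depends only on $n$ and $\alpha$.
\end{thm}

\begin{proof}
The convex hull of the initial opinions has diameter at most $\epsilon$. So $G(k)$ is always complete, and Theorem \ref{thm:conv} gives a common limit.

For a common order, averaging \eqref{eq:clique} shows by induction that the mean is constant. The stated formula then holds with $\zeta(0)=1$ and
\[
n\zeta(k+1)=\sigma(k)-S_k\zeta(k),\qquad\sigma(k)=\sum_{s<k}w_{k-s}\zeta(s).
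\]
Here $\zeta(1)=0$. If $\zeta\ge0$ on $[0,k]$ with $k\ge1$, then $n\zeta(k)\le\sigma(k-1)\le\sigma(k)/\rho_1$. Since $\rho_1=(2-\alpha)/3\ge S_k/n$, it follows that $\zeta(k+1)\ge0$. Thus $\sum_s\zeta(s)\ge1$, and Lemma \ref{lem:dev} completes the proof.
\end{proof}

\subsection{Sharpness of the Rates}

Each of the exponents $1+\alpha$, $\gamma$ and $1+\delta$ occurs on an open set of initial states.

\begin{thm}[Sharpness]\label{thm:sharp}
Let $d\ge1$, $\epsilon>0$ and $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] If all orders equal $\alpha$, every trajectory satisfies $\|x(k)-x^*\|=O(k^{-\min\{1+\alpha,\gamma(\alpha)\}})$. If $n\ge3$, this is the exact order as $k\to\infty$ on a nonempty open set of initial states.
\item[(b)] Let $0<\delta<\gamma(\alpha)-1$ and $n\ge48/\delta$. If agent $n$ has order $\alpha+\delta$ and all others have order $\alpha$, then $\|x_n(k)-x_n^*\|\asymp k^{-1-\delta}$ as $k\to\infty$ on a nonempty open set of initial states.
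\end{itemize}
\end{thm}

The following lemma lets us choose the first two states freely when testing whether a coefficient vanishes.

\begin{lem}\label{lem:span}
Let $n\ge3$, and let $\ell$ be a nonzero linear functional on $\R^n\times\R^n$. There is a nonempty open set of initial states for which $G(k)$ is complete for all $k\ge1$ and $\ell$ does not vanish on the first coordinates of $(x(0),x(1))$.
\end{lem}

\begin{proof}
Let $K$ be the complete graph, and let $K_{ij}$ be $K$ without the edge $\{i,j\}$. To obtain $G(0)=K$, put all agents at the origin. To obtain $G(0)=K_{ij}$, move agents $i$ and $j$ to opposite points of norm $0.6\epsilon$. On a small neighborhood of each of these states, $G(0)$ is unchanged, the diameter is below $3\epsilon/2$, and $G(1)=K$. Whenever $G(k)=K$, \eqref{eq:model} bounds all distances at time $k+1$ by $2(3\epsilon/2)/n\le\epsilon$. So the graph stays complete.

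Let $W_G$ be the HK averaging matrix of $G$, so that $x(1)=W_{G(0)}x(0)$. It suffices to show that the pairs $(x,W_Gx)$, with $x\in\R^n$ and $G$ one of these graphs, span $\R^n\times\R^n$. The vector $(W_{K_{ij}}-W_K)x$ is supported on $\{i,j\}$, with entries $(\bar x-x_j)/(n-1)$ and $(\bar x-x_i)/(n-1)$, where $\bar x$ is the mean of $x$. These entries are arbitrary because $n\ge3$. So the span contains $\{0\}\times\R^n$, and hence everything.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Lemmas \ref{lem:mean}--\ref{lem:mixed} apply to scalar solutions of \eqref{eq:clique} with $\cC=\mathcal V$, $T=1$ and arbitrary $(x(0),x(1))$. The coefficient $A$ is a linear functional of these data. By Lemma \ref{lem:span}, one choice of data with $A\ne0$ yields an open set of trajectories of \eqref{eq:model} with $A\ne0$.

(a) The upper bound is Theorem \ref{thm:conv}. If $1+\alpha\le\gamma(\alpha)$, Theorem \ref{thm:consensus} gives the open set. Otherwise, take $x_i(0)=1$ and $x_i(1)=0$ for all $i$. The mean has increment $u(1)=w_1/n>0$, so $A\ne0$ by Lemma \ref{lem:mean}.

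(b) Take $x_i(0)=1$ for $i<n$, $x_n(0)=0$ and $x(1)=0$. We use the notation of Lemma \ref{lem:mixed}, with $m=n$ and $\pi_2=1/n$; the symbols $w_1$ and $\rho_k$ refer to the order $\alpha$. Then $u_1(1)=w_1/n$ and $u_2(0)=u_2(1)=0$. Put
\[
X_k=n\bar u(k),\qquad Y_k=\frac{\pi_2g_2(k)}{k+2}.
\]
We claim that $u_1(k),u_2(k)\ge0$ and $X_k\ge12Y_k$ for all $k\ge1$. This holds for $k=1$ because $Y_1=0$. Assume it up to $k$. Then $Y_k\ge0$ and $\cM_{\theta_j}u_j(k)\ge-u_j(k)$. Averaging \eqref{eq:system} over $j$, and applying \eqref{eq:id} to $y_2$, gives
\[
X_{k+1}\ge\Big(\rho_k-\frac1n\Big)X_k+\delta Y_k,\qquad Y_{k+1}\le\rho_kY_k+\frac{X_k}{4n}.
\]
Since $\rho_k\ge1/3\ge4/n$, it follows that $X_{k+1}-12Y_{k+1}\ge(\delta-48/n)Y_k\ge0$. Moreover, $e_2(k)\ge0$ and
\[
e_1(k)=-\frac{1+\alpha}{\pi_1}\Big(\frac{X_k}{k+2}+Y_k\Big)\ge-\frac{5X_k}{6\pi_1}.
\]
Therefore \eqref{eq:system} gives
\[
n\,u_1(k+1)\ge\Big(1-\frac{1/n+5/6}{\pi_1}\Big)X_k\ge0,\qquad n\,u_2(k+1)\ge(n-1)u_1(k)\ge0.
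\]
This proves the claim, and also shows that $u_2(2)>0$. Hence $\mu>0$, and $A\ne0$ by Lemma \ref{lem:mixed}(iii).
\end{proof}

\section{Examples}

Both examples have scalar opinions and a common order, as in \cite{JSRY}. They work for every $\alpha\in(0,1)$.

\begin{example}[Order is not preserved]\label{ex:order}
Let $\epsilon=0.9$ and $x(0)=(0,0.8,1)$. Then $x(1)=(0.4,0.6,0.9)$ and $G(1)$ is complete. Hence
\[
x_3(2)-x_2(2)=\frac{w_1}3\big[(1-0.9)-(0.8-0.6)\big]=-\frac{\alpha(1-\alpha)}{60}<0.
\]
The two upper agents change places, contrary to \cite[Theorem 3.1]{JSRY}.
\end{example}

\begin{example}[A limit that is not an equilibrium]\label{ex:limit}
Let $h(0)=1$, $h(1)=0$ and $h(k+1)=h(k)-\partial^\alpha h(k)$ for $k\ge1$. By Lemma \ref{lem:mean}, $h$ increases strictly for $k\ge1$ to a limit $h^*\in(0,1]$. Put $a=h^*/(1+h^*)\in(0,1/2]$ and $\epsilon=1$. Place one agent at each of $\pm a$, two at each of $\pm(a+1)$, and eight at each of $\pm(a+2)$. An affine change of scale puts this configuration in $[0,1]$ with $\epsilon=1/5$.

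We claim that for $k\ge1$ the graph consists of the two outer groups of ten agents, each complete, and the two inner agents, each isolated. As long as this holds, the inner agents are at $\pm s(k)$, where
\[
s(k)=\frac{a+1}2-\frac{1-a}2h(k)=\frac12+\frac{h^*-h(k)}{2(1+h^*)}\in\Big(\frac12,\frac{a+1}2\Big],\qquad k\ge1.
\]
For the right outer group put $\xi_i=a+2-x_i$. The $\xi_i(0)$ lie in $\{0,1\}$ with mean $1/5$, and $\xi_i(1)\in\{1/5,4/11\}$. By convexity, the $\xi_i$ stay in $[0,1]$ and their mean stays below $2/5$. Then \eqref{eq:clique} gives $\xi_i(k+1)\le2/5+1/10=1/2$. So the outer agents are at distance at least $1+a/2$ from the inner ones, and the claim follows by induction and symmetry.

The inner agents converge to $\pm1/2$. In the limiting configuration they are neighbors of each other and of nobody else, so this configuration is not an equilibrium.

If $a$ is decreased slightly, the inner agents become neighbors again at the first $k\ge1$ with $h(k)\ge a/(1-a)$. This time can be arbitrarily large. Thus, although the number of changes of the graph is bounded, the time of the last change cannot be bounded in terms of $n$, $\alpha$ and $\epsilon$.
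\end{example}

\section{Conclusion}

With a common confidence threshold, the fractional-order HK model converges in every dimension and for every choice of individual orders in $(0,1)$. For a common order and at least three agents, the worst-case exponent is exactly $\min\{1+\alpha,\gamma(\alpha)\}$. With individual orders the error is $o(1/k)$, and no exponent larger than $1$ holds for all populations, even if the orders are confined to a short interval.

We have not shown that the bounds for mixed clusters with $1+\delta\ge\gamma(\alpha)$ are attained, and we do not expect the bound on the number of graph changes to be optimal. It would also be interesting to treat models in which agents remember the opinions of their neighbors as well as their own.

\end{document}
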